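# THE PRICE OF LIFTING IN PROX FUNCTIONS FOR SEQUENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how much is lost in Nesterov's smoothing technique when the prox functions for a sequential game must be lifted from simplices. Up to logarithmic factors, the worst-case loss is the cube root of the number of sequences, and for a uniform complex of type $\mathcal Q(n,k,b,t)$ it is $\min\{k^{t/2},b^{t-1}\}$.

## 1. Introduction

Gradient-based methods for zero-sum sequential games require a prox function on each player's realization polytope, or *complex*. Their guarantees depend on its *niceness* $\rho/D$, the ratio of its strong convexity parameter to its range. Hoda, Gilpin and Peña [6] built such functions by "lifting" prox functions for simplices. Their construction, now usually called dilation, has become the standard one. They also pointed out that niceness depends on the norm and has to be weighed against the induced norm of the payoff matrix. For this reason their comparison of the entropy and Euclidean prox functions was inconclusive [6, Remark 5.10].

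Later work improved the weights in the construction [3, 7]. Fan, Kroer and Farina [2] introduced a norm suited to the worst case over all games with a given complex, and showed that a lifted entropy is optimal for it up to logarithmic factors. Soleymani, Fan, Ratliff, Jaillet and Farina [13] removed those factors. These results concern a single norm, whereas a solver may choose the norm to suit its game. We therefore ask: *for a given norm, or a given game, how much worse can the best lifted prox function be than the best prox function?* We call the largest ratio the *price of lifting*.

Our main tool is a pair of combinatorial formulas, proved in Section 3. They give the best lifted niceness and the best unrestricted niceness, up to logarithmic factors, for every complex and every norm. One consequence is that in every game a suitably weighted entropy is nearly as good as any other lifted prox function, including the Euclidean one.

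In Section 4 we show that the price of lifting is $O(N^{1/3}\log^4N)$ for every complex with $N$ sequences, whatever its depth. The exponent is sharp. We exhibit a game on the affine plane over $\mathbb F_q$, with about $2q^3$ sequences per player, in which lifted prox functions cannot yield an iteration bound better than $\Omega(q/\epsilon)$ under any norms, while another prox function yields $O(1/\epsilon)$. A variant yields $O(\log q/\epsilon)$ and has subproblems that can be solved to high accuracy in nearly linear time.

In Section 5 we turn to the uniform complexes of [6] and determine the price of lifting, up to logarithmic factors, for all values of the parameters. The parameter $b$, which is absent from the bounds of [6], turns out to be decisive.

Optimal prox functions for general convex sets are studied in [1, 4, 14], and polynomial gains over standard mirror maps on other sets appear in [5]. To our knowledge, lifted and unrestricted prox functions have not previously been compared over all norms. All our lower bounds concern niceness and the guarantee derived from it. They are not lower bounds on the running time of arbitrary algorithms.

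## 2. Complexes and smoothing

In this section we fix notation, following [6], and define the price of lifting.

2.1. **Complexes.** Let $U$ and $S$ be the information sets and sequences of a player with perfect recall, and let $\varepsilon$ be the empty sequence. For $u\in U$, let $\sigma_u$ be the sequence leading to $u$, and let $u^+$ consist of the extensions of $\sigma_u$ by a choice at $u$. Put $\iota(s)=\{u:\sigma_u=s\}$. The complex is
$$Q=\Big\{\mathbf x\in\mathbb R^S_+ : x(\varepsilon)=1,\ \ x(\sigma_u)=\sum_{s\in u^+}x(s)\ \text{ for all }u\in U\Big\}.$$
It is the convex hull of its 0–1 points, the *pure plans*. We assume that $Q$ is not a single point, and we set
$$N=|S|,\qquad \ell=1+\lceil\log_2N\rceil .$$

Let $Q_u\subseteq\mathbb R^S_+$ be the set of *continuations* at $u$. These vectors are supported on the sequences that contain a choice at $u$, have total mass one on $u^+$, and satisfy the equations of all information sets following $u$. Put $V_u=\frac12(Q_u-Q_u)$.

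A pure plan $\pi$ *reaches* $u$ if $\pi(\sigma_u)=1$. A set $T\subseteq U$ is *compatible* if none of its members precedes another and some pure plan reaches all of them. We may replace the continuations of that plan at the members $u\in T$ by arbitrary points of the sets $Q_u$ without leaving $Q$. Subsets of compatible sets are compatible. Let $P\subseteq\mathbb R^U$ be the convex hull of the indicator vectors $\mathbf 1_T$ of compatible sets.

Products and squares of vectors are taken coordinatewise, and $w(T)=\sum_{u\in T}w_u$. All implied constants are absolute.

2.2. **The price of lifting.** A *prox function* is a continuous function $d\colon Q\to\mathbb R$ that is differentiable in the relative interior and satisfies, for some $\rho>0$ and all $\alpha\in[0,1]$ and $\mathbf x,\mathbf y\in Q$,
$$d(\alpha\mathbf x+(1-\alpha)\mathbf y)\le\alpha d(\mathbf x)+(1-\alpha)d(\mathbf y)-\tfrac12\rho\alpha(1-\alpha)\|\mathbf x-\mathbf y\|^2 .$$
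Its *range* is $D=\max_Q d-\min_Q d$. Whenever $\mathbf x\pm\boldsymbol\delta\in Q$ we have
$$\tfrac12\rho\|\boldsymbol\delta\|^2\le\tfrac12\big(d(\mathbf x+\boldsymbol\delta)+d(\mathbf x-\boldsymbol\delta)\big)-d(\mathbf x)\le D.\tag{1}$$

We say that $d$ is *lifted* if
$$d(\mathbf x)=\sum_{u\in U}x(\sigma_u)\,\psi_u\big(\mathbf x(u^+)/x(\sigma_u)\big),$$
where the $\psi_u$ are prox functions for simplices and terms with $x(\sigma_u)=0$ vanish. We do not normalize the $\psi_u$, so arbitrary weights and linear terms are allowed.

More generally, $d$ is *additive* if $d(\mathbf x)=\sum_ud_u(\mathbf x(u^+))$ for some functions $d_u$. This class contains the lifted functions, the weighted squared Euclidean distances on $Q$, and the global entropy of [3].

For a given norm, let $\Theta\le\Theta_{\rm add}\le\Theta_{\rm lift}$ be the infima of $D/\rho$ over all, additive, and lifted prox functions. The *price of lifting* is
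$$\Lambda(Q)=\sup_{\|\cdot\|}\ \Theta_{\rm lift}/\Theta .$$

Now consider a game $\max_{\mathbf x\in Q_1}\min_{\mathbf y\in Q_2}\langle A\mathbf y,\mathbf x\rangle$. Choose a norm $\|\cdot\|_{(i)}$ and a prox function $d_i$ for each player. Let $\|A\|$ be the least constant such that $\langle A\mathbf y,\mathbf x\rangle\le\|A\|\,\|\mathbf x\|_{(1)}\|\mathbf y\|_{(2)}$ for all vectors $\mathbf x,\mathbf y$.

**Theorem 2.1.** (Nesterov [9]; see [6, Theorem 3.1]) *Let $G=\|A\|\sqrt{D_1D_2/(\rho_1\rho_2)}$. A pair of plans with duality gap at most $\epsilon$ can be found in $\lceil4G/\epsilon\rceil$ iterations. Each iteration uses a constant number of products with $A$ or $A^{\mathrm T}$ and of subproblems*
$$\operatorname{sargmax}(d_i,\mathbf g)=\operatorname*{argmax}_{\mathbf x\in Q_i}\{\langle\mathbf g,\mathbf x\rangle-d_i(\mathbf x)\}.$$

Let $\Gamma(A)\le\Gamma_{\rm add}(A)\le\Gamma_{\rm lift}(A)$ be the infima of $G$ over all pairs of norms and all pairs of prox functions in the respective class. From the definitions,
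$$\Gamma_{\rm lift}(A)\le\sqrt{\Lambda(Q_1)\Lambda(Q_2)}\ \Gamma(A).\tag{2}$$

Our constructions use seminorms that do not vanish identically on $Q-Q$. Section 3 applies to them verbatim. To obtain a norm, add $\eta\|\cdot\|_2^2$ to the squared seminorm and $\frac12\eta\rho\|\mathbf x\|_2^2$ to $d$. This preserves $\rho$ and changes $D$ by an amount that vanishes with $\eta$. It neither increases $\|A\|$ nor decreases $\Theta_{\rm add}$.

## 3. Two formulas for niceness

Fix a complex and a norm. For $\mathbf a\in\mathbb R^U$ and $T\subseteq U$ define
$$F(\mathbf a)=\max\Big\{\Big\|\sum_{u\in U}a_u\mathbf v_u\Big\| : \mathbf v_u\in V_u\Big\},\qquad f(T)=F(\mathbf 1_T)^2 .$$
Each $V_u$ is convex and symmetric, so $F$ is a seminorm that is nondecreasing on $\mathbb R^U_+$. Call $\mathbf w\in\mathbb R_+^U$ *valid* if $w(T)\ge f(T)$ for every compatible $T$. Set
$$\tau=\min_{\mathbf w\text{ valid}}\ \max_{T\text{ compatible}}w(T),$$
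$$\kappa=\max\Big\{\sum_if(T_i) : \text{the }T_i\text{ are disjoint and their union is compatible}\Big\}.$$

**Theorem 3.1.** *For every complex and every norm,*
$$\tfrac12\tau\le\Theta_{\rm add}\le\Theta_{\rm lift}\le8\ell^4\tau\qquad\text{and}\qquad\tfrac12\kappa\le\Theta\le112\,\ell^4\kappa .$$
*The bound $8\ell^4\tau$ is attained by a weighted lifted entropy plus a linear term.*

To avoid any dependence on depth, we group the information sets by a variant of the heavy path decomposition [12]. For each $s\ne\varepsilon$ with $\iota(s)\neq\emptyset$, mark one member of $\iota(s)$ that is followed by the largest number of information sets. The unmarked information sets are *heads*. The *block* of a head $r$ consists of $r$ and the information sets that follow it through marked information sets only. The blocks partition $U$. Let $H_j$ be the set of heads preceded by exactly $j$ other heads.

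The sequences of a block are the members of $u^+$ for $u$ in the block. Let $Z_r$ consist of those with $\iota(s)=\emptyset$. Every other sequence of the block leads to exactly one information set of the block. Hence $\sum_{s\in Z_r}x(s)=x(\sigma_r)$ on $Q$, and the following two expressions agree by telescoping:
$$\begin{aligned}e_r(\mathbf x)&:=2x(\sigma_r)+\frac1\ell\sum_{s\in Z_r}x(s)\ln\frac{x(s)}{x(\sigma_r)}\\&\phantom{:}=2x(\sigma_r)+\frac1\ell\sum_{u\text{ in the block}}\ \sum_{s\in u^+}x(s)\ln\frac{x(s)}{x(\sigma_u)} .\end{aligned}$$
The second expression shows that every positive combination of all the $e_r$ is lifted. The first shows that
$$x(\sigma_r)\le e_r(\mathbf x)\le2x(\sigma_r).\tag{3}$$

We derive Theorem 3.1 from three lemmas.

**Lemma 3.2.** *We have $H_j=\emptyset$ for $j\ge\ell$. For every $\mathbf x\in\operatorname{relint}Q$ and $\boldsymbol\delta\in Q-Q$ there is $\mathbf h\in\mathbb R^U_+$ such that*
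$$\nabla^2e_r(\mathbf x)[\boldsymbol\delta,\boldsymbol\delta]\ge\frac{h_r^2}{\ell\,x(\sigma_r)}\ \text{ for every head }r,\qquad\|\boldsymbol\delta\|^2\le\ell\sum_jF(\mathbf h\mathbf 1_{H_j})^2 .$$

**Lemma 3.3.** *Let $C$ be compatible and $\beta>0$. Suppose that $\mathbf w\ge0$ satisfies $w(C)\le\beta$ and $w(T)\ge f(T)$ for all $T\subseteq C$. Put $w'_u=w_u+\beta/N$. Then $w'(C)\le2\beta$, and every $\mathbf a\ge0$ supported on $C$ satisfies*
$$F(\mathbf a)^2\le2\ell\sum_uw'_ua_u^2.$$

**Lemma 3.4.** *Let $\mathbf y\in P$. If the numbers $\lambda_T\ge0$, indexed by the nonempty sets $T\subseteq U$, satisfy $\sum_T\lambda_T\mathbf 1_T\le\mathbf 1_U$, then*
$$\sum_T\lambda_TF(\mathbf y\mathbf 1_T)^2\le7\kappa.$$

We illustrate the definitions before giving the proofs.

**Example 1.** Let $Q$ consist of $k$ parallel information sets with two choices each, and let $\xi_u$ be the difference of the two coordinates at $u$. Every set is compatible. For the seminorm $\max_u|\xi_u|$ we have $f(T)=1$ for nonempty $T$, so $\kappa=\tau=k$. For the seminorm $\frac1k\sum_u|\xi_u|$ we have $f(T)=|T|^2/k^2$, so $\kappa=\tau=1$. In a deeper complex the two quantities can differ, because $\kappa$ looks at one pure plan at a time while the weights in $\tau$ must serve all pure plans at once. □

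*Proof of Lemma 3.2.* Let $r$ be a head with $\sigma_r\in u^+$. The subtree of the marked member of $\iota(\sigma_r)$ has at least as many information sets as the subtree of $r$. So the subtree of $u$ has more than twice as many as that of $r$. Consequently fewer than $\log_2N$ heads precede any given head.

For a head $r$ and $s\in Z_r$, put $c_s=\delta(s)-x(s)\delta(\sigma_r)/x(\sigma_r)$. Let $h_r=\sum_{s\in Z_r}|c_s|$, and let $\mathbf h$ vanish off the heads. Differentiation and the Cauchy–Schwarz inequality give
$$\ell\,\nabla^2e_r(\mathbf x)[\boldsymbol\delta,\boldsymbol\delta]=\sum_{s\in Z_r}\frac{c_s^2}{x(s)}\ge\frac{h_r^2}{x(\sigma_r)} .$$

Let $\mathbf x^r\in Q_r$ be the part of $\mathbf x$ at and after $r$, divided by $x(\sigma_r)$. For $s\in Z_r$, define $\mathbf y_s\in Q_r$ to follow the path from $r$ to $s$ with probability one and to play $\mathbf x^{r'}$ at every later head $r'$ whose sequence $\sigma_{r'}$ lies on this path.

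Call $r'$ a *child* of $r$ if $r'$ is a head and $\sigma_{r'}$ is a sequence of the block of $r$. For $\mathbf z\in\{\mathbf x,\boldsymbol\delta\}$, the value of $\mathbf z$ at a sequence of the block is the sum of its values at the members of $Z_r$ that equal or extend that sequence. Therefore
$$\sum_{s\in Z_r}z(s)\mathbf y_s=\mathbf z|_{\text{block of }r}+\sum_{r'\text{ child of }r}z(\sigma_{r'})\mathbf x^{r'} .$$
For $\mathbf z=\mathbf x$ the right side is $x(\sigma_r)\mathbf x^r$. It follows that
$$\sum_{s\in Z_r}c_s\mathbf y_s=\boldsymbol\delta|_{\text{block of }r}+\sum_{r'\text{ child of }r}\delta(\sigma_{r'})\mathbf x^{r'}-\delta(\sigma_r)\mathbf x^r .$$
Since $\sum_sc_s=0$, the left side equals $h_r\mathbf v_r$ for some $\mathbf v_r\in V_r$. Summing over all heads and using $\delta(\varepsilon)=0$ gives $\boldsymbol\delta=\sum_rh_r\mathbf v_r$. Thus $\|\boldsymbol\delta\|\le\sum_jF(\mathbf h\mathbf 1_{H_j})$, and Cauchy–Schwarz completes the proof. □

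The next argument is the usual comparison between a Lorentz norm and an $L_2$ norm. Valid weights play the part of the dominating measure in Pisier's factorization theorem [10].

*Proof of Lemma 3.3.* The first claim holds because $|C|\le N$. Number the members of $C$ so that $a_1\ge\dots\ge a_m$, and put $a_{m+1}=0$. Let $W_0=0$ and $W_i=w'_1+\dots+w'_i$. Writing $\mathbf a$ as a combination of indicators of initial segments, we get
$$F(\mathbf a)\le\sum_i(a_i-a_{i+1})\sqrt{W_i}=\sum_ia_i\big(\sqrt{W_i}-\sqrt{W_{i-1}}\big)\le\sum_i\frac{a_iw'_i}{\sqrt{W_i}} .$$
Now apply Cauchy–Schwarz together with
$$\sum_i\frac{w_i'}{W_i}\le1+\ln\frac{W_m}{W_1}\le1+\ln(2N)\le2\ell.\qquad\square$$

*Proof of Lemma 3.4.* By convexity we may assume that $\mathbf y=\mathbf 1_C$ with $C$ compatible. We use randomized rounding with alteration. Select each $T$ independently with probability $\lambda_T/3$. For a selected $T$, let $T'$ consist of the members of $T\cap C$ that lie in no other selected set. The sets $T'$ are disjoint subsets of $C$, so $\sum f(T')\le\kappa$.

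Given that $T$ is selected, each member of $T\cap C$ belongs to $T'$ with probability at least $2/3$. By Jensen's inequality and the monotonicity of $F$, the conditional expectation of $f(T')$ is at least $\frac49f(T\cap C)$. Hence $\frac4{27}\sum_T\lambda_Tf(T\cap C)\le\kappa$. □

*Proof of Theorem 3.1.* We prove the four bounds in turn.

*Lower bound on $\Theta_{\rm add}$.* Let $d$ be additive, and let $d^u$ be the sum of its terms belonging to $u$ and to the information sets following $u$. Put
$$w_u=\sup_{\mathbf y,\mathbf y'\in Q_u}\Big\{\tfrac12\big(d^u(\mathbf y)+d^u(\mathbf y')\big)-d^u\big(\tfrac{\mathbf y+\mathbf y'}2\big)\Big\}\ge0 .$$
Let $T$ be compatible. Take a pure plan reaching $T$, and form two plans by inserting continuations $\mathbf y_u$ and $\mathbf y'_u$, respectively, at each $u\in T$. For these two plans, the middle term of (1) is the sum over $u\in T$ of the expressions in braces. Taking suprema gives $\frac12\rho f(T)\le w(T)\le D$. So $2\mathbf w/\rho$ is valid and $\tau\le2D/\rho$.

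*Lower bound on $\Theta$.* Let $T_1,\dots,T_m$ attain $\kappa$. Choose $\mathbf z_i=\sum_{u\in T_i}\frac12(\mathbf y_u-\mathbf y_u')$ with $\|\mathbf z_i\|^2=f(T_i)$. Form $\mathbf x$ by inserting the continuations $\frac12(\mathbf y_u+\mathbf y_u')$ into a pure plan reaching $\bigcup_iT_i$. Then $\mathbf x+\sum_i\theta_i\mathbf z_i\in Q$ whenever all $|\theta_i|\le1$. Add the vectors $\pm\mathbf z_i$ one at a time with independent random signs. By (1), the expected value of any prox function grows in total by at least $\frac12\rho\sum_i\|\mathbf z_i\|^2$. Thus $D\ge\frac12\rho\kappa$.

For the upper bounds we use the following fact, obtained by writing $\mathbf x\in Q$ as a mixture of pure plans. For each $j$ there is a random compatible set $C_j\subseteq H_j$ with
$$\Pr(r\in C_j)=x(\sigma_r)\qquad\text{for all }r\in H_j.\tag{4}$$

*Upper bound on $\Theta_{\rm lift}$.* Let $\mathbf w$ attain $\tau$, put $w_u'=w_u+\tau/N$, and take $d=\sum_rw'_re_r$. By (3) and (4), we have $0\le d\le2\sum_j\mathbb E\,w'(C_j)\le4\ell\tau$.

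Let $\mathbf x,\boldsymbol\delta,\mathbf h$ be as in Lemma 3.2, and put $a_u=h_u/x(\sigma_u)$. Then $\mathbf h\mathbf 1_{H_j}=\mathbb E[\mathbf a\mathbf 1_{C_j}]$. Jensen's inequality and Lemma 3.3 give
$$F(\mathbf h\mathbf 1_{H_j})^2\le2\ell\sum_{r\in H_j}w_r'\frac{h_r^2}{x(\sigma_r)} .$$
By Lemma 3.2, $\|\boldsymbol\delta\|^2\le2\ell^3\nabla^2d(\mathbf x)[\boldsymbol\delta,\boldsymbol\delta]$. So $d$ is strongly convex with $\rho=1/(2\ell^3)$ in the relative interior, and by continuity on all of $Q$.

*Upper bound on $\Theta$.* We replace the linear combination of the $e_r$ by a nonlinear one. The device is the 2-concave renorming familiar from Banach lattices [8, Section 1.d]. Define
$$\Phi(\mathbf y)=\sup\Big\{\sum_iF(\mathbf a_i\mathbf y)^2 : \mathbf a_i\ge0,\ \sum_i\mathbf a_i^2\le\mathbf 1_U\Big\},$$
where the supremum is over finite families. This function is finite, convex, homogeneous of degree two, and nondecreasing on $\mathbb R^U_+$. For $\mathbf y\ge0$ it is the supremum of $\sum_iF(\mathbf z_i)^2$ subject to $\sum_i\mathbf z_i^2\le\mathbf y^2$. Hence, for nonnegative vectors,
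$$\bar{\mathbf y}^2\ge\mathbf y^2+\mathbf z^2\quad\Longrightarrow\quad\Phi(\bar{\mathbf y})\ge\Phi(\mathbf y)+F(\mathbf z)^2.\tag{5}$$
Let $\mathbf e(\mathbf x)$ have coordinates $e_r(\mathbf x)$ at the heads and zero elsewhere, and take
$$d(\mathbf x)=\sum_j\Phi\big(\mathbf e(\mathbf x)\mathbf 1_{H_j}\big).$$

We first bound the range. Let $C$ be compatible. By linear programming duality, the minimum of $w(C)$ subject to $\mathbf w\ge0$ and $w(T)\ge f(T)$ for all $T\subseteq C$ equals the maximum of $\sum_{T\subseteq C}\lambda_Tf(T)$ subject to $\lambda\ge0$ and $\sum_T\lambda_T\mathbf 1_T\le\mathbf 1_C$. This is at most $7\kappa$ by Lemma 3.4. Lemma 3.3 then gives $\Phi(\mathbf 1_C)\le28\ell\kappa$. By (3), (4) and convexity, $0\le d\le112\,\ell^2\kappa$.

Next let $\mathbf x,\boldsymbol\delta,\mathbf h$ be as in Lemma 3.2, and put $\bar{\mathbf e}=\frac12(\mathbf e(\mathbf x+\theta\boldsymbol\delta)+\mathbf e(\mathbf x-\theta\boldsymbol\delta))$. By Taylor's formula, (3) and Lemma 3.2,
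$$\bar e_r^{\,2}\ge e_r(\mathbf x)^2+\theta^2h_r^2/\ell+o(\theta^2).$$
Also $\bar e_r\ge e_r(\mathbf x)$ by convexity, which covers the heads with $h_r=0$. Thus $\bar{\mathbf e}^2\ge\mathbf e(\mathbf x)^2+\theta^2\mathbf h^2/(2\ell)$ for all small $\theta$. The convexity of $\Phi$, (5) and Lemma 3.2 yield
$$\tfrac12\big(d(\mathbf x+\theta\boldsymbol\delta)+d(\mathbf x-\theta\boldsymbol\delta)\big)-d(\mathbf x)\ge\frac{\theta^2}{2\ell}\sum_jF(\mathbf h\mathbf 1_{H_j})^2\ge\frac{\theta^2\|\boldsymbol\delta\|^2}{2\ell^2}.$$
A continuous function on an interval is convex if it satisfies the midpoint inequality at each interior point for all sufficiently small increments. Applying this to $\theta\mapsto d(\mathbf x+\theta\boldsymbol\delta)-\theta^2\|\boldsymbol\delta\|^2/(2\ell^2)$ gives $\rho=1/\ell^2$, first in the relative interior and then on $Q$.

Finally, to obtain differentiability, replace $d$ by $\mathbf x\mapsto\mathbb E\,d((1-\eta)\mathbf x+\eta Y)$, where $Y$ has a smooth density on the affine hull of $Q$ and takes values in $Q$. This does not increase the range, and it multiplies $\rho$ by $(1-\eta)^2$. Let $\eta\downarrow0$. □

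## 4. The cube root law

4.1. **The upper bound.** Let $M$ be the largest size of a compatible set, and let $B$ be the least number of compatible sets that cover $U$.

**Theorem 4.1.** *For every complex and every norm,*
$$\tau\le\min\{2M^{1/2},\ 656B,\ 203|U|^{1/3}\}\,\kappa.$$
*Consequently $\Lambda(Q)=O\big(\ell^4\min\{M^{1/2},B,N^{1/3}\}\big)$.*

*Proof.* We have $\tau=\min_{\mathbf w\text{ valid}}\max_{\mathbf y\in P}\langle\mathbf w,\mathbf y\rangle$. By the minimax theorem and linear programming duality, there are $\mathbf y\in P$ and numbers $\lambda_T\ge0$, indexed by the compatible sets, such that
$$\sum_T\lambda_T\mathbf 1_T\le\mathbf y\tag{6}$$
and $\tau=\sum_T\lambda_Tf(T)$. For $W\subseteq U$ let $J(W)=\sum_T\lambda_Tf(T\cap W)$. Since $F$ is a seminorm, $\sqrt J$ is subadditive on disjoint sets. We prove two estimates that use only (6) and $\mathbf y\in P$.

For the first, note that $f(T)\le|T|\sum_{u\in T}f(\{u\})$. Also $\sum_uy_uf(\{u\})\le\kappa$, because this holds at the vertices of $P$. So the sets with $|T\cap W|\le a$ contribute at most $a\kappa$ to $J(W)$. The other sets have total weight at most $y(W)/a$, and each has $f(T\cap W)\le\kappa$. Optimizing over $a$ gives
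$$J(W)\le2\kappa\sqrt{y(W)}.\tag{7}$$

For the second, let $W=\{u:\theta\le y_u<2\theta\}$. The sets $T\cap W$ with weights $\lambda_T/(2\theta)$ satisfy the hypothesis of Lemma 3.4. Moreover $f(T\cap W)\le\theta^{-2}F(\mathbf y\mathbf 1_{T\cap W})^2$. Hence $J(W)\le14\kappa/\theta$. Summing square roots over the thresholds $\theta,2\theta,4\theta,\dots$ gives
$$J(\{u:y_u\ge\theta\})\le\frac{14\kappa}{\theta(1-2^{-1/2})^2}\le\frac{164\,\kappa}\theta.\tag{8}$$

Taking $W=U$ in (7) gives $\tau\le2M^{1/2}\kappa$.

Next take $\theta=|U|^{-1/3}$. Apply (7) to the set where $y_u<\theta$ and (8) to its complement. This gives
$$\tau\le(\sqrt2+\sqrt{164})^2|U|^{1/3}\kappa\le203|U|^{1/3}\kappa.$$

Finally, let $\mathbf y^0\in P$ be the average of the indicators of $B$ compatible sets covering $U$. The pair $\frac12\lambda$, $\frac12(\mathbf y+\mathbf y^0)$ also satisfies (6), and every coordinate of $\frac12(\mathbf y+\mathbf y^0)$ is at least $1/(2B)$. So (8) gives $\tau/2\le328B\kappa$.

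The bound on $\Lambda(Q)$ follows from Theorem 3.1. □

Combining Theorems 3.1 and 4.1 with (2), we obtain the corresponding statement for games.

**Corollary 4.2.** *Consider any game in which each player has at most $N$ sequences. For suitable norms, weighted lifted entropies with linear terms come arbitrarily close to a value of $G$ that is at most $16\ell^4\,\Gamma_{\rm add}(A)$. Moreover,*
$$\Gamma_{\rm lift}(A)=O(\ell^4N^{1/3})\,\Gamma(A).$$

4.2. **A game on the affine plane.** Let $q$ be a prime power. The *plane game* is played as follows.

i. Chance draws a uniformly random ordered pair of distinct abscissas in $\mathbb F_q$ and privately gives one to each player.

ii. Each player privately chooses an ordinate, and so holds a point of $\mathbb F_q^2$.

iii. The slope of the line through the two points is announced.

iv. The players simultaneously choose signs, and the first player receives their product.

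The players have the same complex $Q$. It has $q$ initial information sets, whose sequences are the points $p=(j,a)$. After $p$ there is an information set $(p,L)$ for each of the $q$ nonvertical lines $L$ through $p$, with sequences $pL^+$ and $pL^-$. Thus $N=1+q^2+2q^3$. From now on $L$ ranges over the $q^2$ nonvertical lines. With $\xi_{pL}(\mathbf x)=x(pL^+)-x(pL^-)$, the payoff is
$$\langle A\mathbf y,\mathbf x\rangle=\frac1{q(q-1)}\sum_L\ \sum_{p,p'\in L,\ p\ne p'}\xi_{pL}(\mathbf x)\,\xi_{p'L}(\mathbf y).\tag{9}$$

**Theorem 4.3.** *The plane game satisfies $\Gamma(A)\le3$ and $\Gamma_{\rm lift}(A)\ge\Gamma_{\rm add}(A)\ge q/2$. In particular, $\Lambda(Q)\ge q/6=\Omega(N^{1/3})$.*

*Proof.* The sets $T_L=\{(p,L):p\in L\}$ partition the information sets of the second level. Each is compatible, because a line contains just one point with a given abscissa. Let $\boldsymbol\delta_L$ have entry $\pm\frac12$ at $pL^\pm$ for $p\in L$, and zero elsewhere. For any norm, $f(T_L)\ge\|\boldsymbol\delta_L\|^2$.

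Choosing ordinates uniformly at random reaches each $(p,L)$ with probability $1/q$. So $\tau\ge\frac1q\sum_L\|\boldsymbol\delta_L\|^2$. By Theorem 3.1 and Cauchy–Schwarz, any norms and any additive prox functions satisfy
$$G\ge\frac{\|A\|}{2q}\sum_L\|\boldsymbol\delta_L\|_{(1)}\|\boldsymbol\delta_L\|_{(2)}\ge\frac1{2q}\sum_L\langle A\boldsymbol\delta_L,\boldsymbol\delta_L\rangle=\frac q2 .$$

For the upper bound, given a vector $\mathbf c$ with coordinates at the points, put
$$m_L(\mathbf c)=\frac1q\sum_{p\in L}|c(p)|,\qquad[\mathbf c]^2=\frac1q\sum_j\Big(\sum_a|c(j,a)|\Big)^2 .$$
A point lies on $q$ lines, and two distinct points lie on at most one. Therefore
$$\sum_Lm_L(\mathbf c)^2\le\frac1q\sum_pc(p)^2+\frac1{q^2}\Big(\sum_p|c(p)|\Big)^2\le2[\mathbf c]^2.\tag{10}$$
Give both players the Hilbertian seminorm
$$\|\mathbf x\|^2=\frac1{q^2}\sum_L\Big[\Big(\sum_{p\in L}\xi_{pL}(\mathbf x)\Big)^2+\sum_{p\in L}\xi_{pL}(\mathbf x)^2\Big]$$
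and the function $d=\frac12\|\cdot\|^2$, for which $\rho=1$. Writing the inner sum in (9) as a product of sums minus its diagonal shows that $\|A\|\le q/(q-1)\le2$. For $\mathbf x\in Q$ we have $[\mathbf x]=1$ and $|\xi_{pL}(\mathbf x)|\le x(p)$. So (10) gives $\|\mathbf x\|^2\le2+1$. Hence $D\le3/2$ and $G\le3$. The last claim follows from (2). □

4.3. **A prox function with cheap subproblems.** The appeal of lifted functions is that their subproblems are easy. In the plane game almost all of the gain can be had without giving this up. Define
$$\varphi_L(\mathbf x)=\frac1q\sum_{p\in L}\Big(x(p)+\frac{\xi_{pL}(\mathbf x)^2}{x(p)}\Big),\qquad d_\circ(\mathbf x)=\frac12\sum_L\varphi_L(\mathbf x)^2+\frac{16}q\sum_px(p)\ln x(p),$$
with $0/0=0$, and use the seminorm
$$\|\mathbf x\|_\circ^2=\sum_L\Big(\frac1q\sum_{p\in L}\big(|x(pL^+)|+|x(pL^-)|\big)\Big)^2 .$$
Combining a variably weighted quadratic with a dominant entropy is an idea from Sherman's regularizer [11]. There the weights come from the opponent's strategy, whereas here they come from the player's own plan.

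**Proposition 4.4.** *For $\|\cdot\|_\circ$, the function $d_\circ$ has $\rho\ge1$ and $D\le4+16\ln q$. It gives $G\le8+32\ln q$ for every assignment of payoffs in $[-1,1]$ to the leaves of the plane game. A plan within $\|\cdot\|_\circ$-distance $\eta\le1$ of $\operatorname{sargmax}(d_\circ,\mathbf g)$ can be computed in $O(N\log(N/\eta))$ operations.*

*Proof.* On $Q$ we have $m_L(\mathbf x)\le\varphi_L(\mathbf x)\le2m_L(\mathbf x)$. So (10) gives the bound on $D$.

Let $\mathbf x\in\operatorname{relint}Q$ and $\boldsymbol\delta\in Q-Q$. Put
$$c_{pL}=\xi_{pL}(\boldsymbol\delta)-\delta(p)\frac{\xi_{pL}(\mathbf x)}{x(p)},\qquad\alpha_L=\frac1q\sum_{p\in L}|c_{pL}|.$$
Dropping the squared first derivatives of the $\varphi_L$ and applying Cauchy–Schwarz, we get
$$\nabla^2d_\circ(\mathbf x)[\boldsymbol\delta,\boldsymbol\delta]\ge\sum_Lm_L(\mathbf x)\,\frac2q\sum_{p\in L}\frac{c_{pL}^2}{x(p)}+\frac{16}q\sum_p\frac{\delta(p)^2}{x(p)}\ge2\sum_L\alpha_L^2+16[\boldsymbol\delta]^2 .$$
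On the other hand,
$$|\delta(pL^+)|+|\delta(pL^-)|=\max\{|\xi_{pL}(\boldsymbol\delta)|,|\delta(p)|\}\le|c_{pL}|+|\delta(p)|.$$
By (10), $\|\boldsymbol\delta\|_\circ^2\le2\sum_L\alpha_L^2+4[\boldsymbol\delta]^2$. Thus $\rho\ge1$.

For payoffs in $[-1,1]$, each nonzero entry of $A$ pairs two sequences belonging to the same line and has absolute value at most $1/(q(q-1))$. Cauchy–Schwarz over the lines gives $\|A\|\le2$. The subproblem is treated in Appendix A. □

## 5. Uniform complexes

5.1. **The price of lifting.** A uniform complex of type $\mathcal Q(n,k,b,t)$ has $t$ levels of information sets, with $k$ of them on the first level. Every information set has $n\ge2$ choices. On every level but the last, $b\ge1$ of these choices are *continuing*: each leads to $k$ information sets on the next level. The other choices lead to none.

**Theorem 5.1.** *Let $Q$ be uniform of type $\mathcal Q(n,k,b,t)$, and put $m=\min\{k^{t/2},b^{t-1}\}$. Then*
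$$\Omega(m/\ell^6)\le\Lambda(Q)\le O(\ell^5m).$$
*The lower bound also holds with $\Theta_{\rm add}$ in place of $\Theta_{\rm lift}$.*

The upper bound follows from Theorem 4.1. We have $M\le k^t$, which settles the case $k=1$. If $k\ge2$ then $t\le\ell$. Level $i$ is covered by $b^{i-1}$ compatible sets, one for each way of prescribing the index of the continuing choice on every earlier level. Hence $B\le\ell b^{t-1}$.

5.2. **Random compatible sets.** For the lower bound we replace the lines of the plane game by random compatible sets. If one of $k,b,t$ equals one, then $m=1$ and there is nothing to prove. So assume $k,b,t\ge2$.

We may also assume $k\le b^2$. Otherwise we use only $b^2$ members of each nonempty $\iota(s)$ and ignore the rest. This leaves $m$ unchanged, and $N$ and $\ell$ continue to refer to the original complex.

Let $H$ be the last level, so that $|H|=k^tb^{t-1}\le N$. Let $H(\pi)$ be the part of $H$ reached by a pure plan $\pi$. Put
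$$K=k^{t/2},\qquad R=\lceil Kb^{t-1}\rceil\le N .$$
A *random plan* takes independent uniform continuing choices on the first $t-1$ levels. It reaches exactly $K^2$ members of $H$, and it reaches any given member with probability $b^{1-t}$. Keep each reached member independently with probability $1/K$. The result is a compatible set. Let $T_1,\dots,T_R$ be independent copies of it.

**Lemma 5.2.** *With positive probability, all of the following hold.*

(a) $\sum_i|T_i|\ge RK/2$.

(b) *Every member of $H$ lies in $O(\ell)$ of the sets $T_i$.*

(c) *For every pure plan $\pi$ and every $I\subseteq\{1,\dots,R\}$,*
$$\sum_{i\in I}|T_i\cap H(\pi)|=O\Big(K\big(\ell^2+\sqrt{Kb^{1-t}}\big)\sqrt{|I|}\Big).$$

A direct union bound over pure plans is too weak for (c). Instead we truncate the plan at a level that depends on $|I|$ and use the following standard kind of estimate.

**Lemma 5.3.** *Consider a branching process started from one individual, in which each individual of generation $i-1$ has a binomial number of children with mean $\mu_i$. Let $X$ be the size of generation $t$. Suppose that $\Delta\ge1$ and $\Delta\ge\mu_{i+1}\cdots\mu_t$ for $1\le i<t$. Then*
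$$\mathbb E\exp\Big(\frac X{3t\Delta}\Big)\le\exp\Big(\frac{\mathbb EX}{t\Delta}\Big).$$

*Proof.* If $Y$ is binomial with mean $\mu$ and $0\le\theta\le1/t$, then
$$\mathbb Ee^{\theta Y}\le\exp(\mu(e^\theta-1))\le\exp((1+1/t)\mu\theta).$$
Put $\theta_t=1/(3t\Delta)$ and $\theta_{i-1}=(1+1/t)\mu_i\theta_i$. Then $\theta_i\le1/t$ for $i\ge1$, and $\theta_0\le\mathbb EX/(t\Delta)$. Conditioning on successive generations gives $\mathbb Ee^{\theta_tX}\le e^{\theta_0}$. □

*Proof of Lemma 5.2.* The sum in (a) is binomial with mean $RK\ge8$. By Chebyshev's inequality, (a) fails with probability at most $1/2$. The number of sets containing a given member of $H$ is binomial with mean at most $2$. By Chernoff's bound and a union bound, (b) fails with probability less than $1/4$ for a suitable constant.

In (c) it suffices to consider plans that take only continuing choices on the first $t-1$ levels, since replacing other choices only enlarges $H(\pi)$. For $1\le j\le t-1$, the *$j$-prefix* of such a plan is its restriction to the first $j$ levels. There are $b^{k+\dots+k^j}\le N^{2k^j}$ different $j$-prefixes.

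Fix one, and let $X_i$ count the members of $T_i$ whose first $j$ choices agree with it. Then $|T_i\cap H(\pi)|\le X_i$ for every $\pi$ with this prefix.

Expose the random plan behind $T_i$ level by level, discarding each branch on which it disagrees with the prefix. This presents $X_i$ as generation $t$ of a branching process. The offspring law is $\mathrm{Bin}(k,1/b)$ in the first $j$ generations, $\mathrm{Bin}(k,1/K)$ in the last, and $\mathrm{Bin}(k,1)$ in between. Thus $\mathbb EX_i=K/b^j$. Since $b\ge\sqrt k$, for $1\le i'<t$ we have
$$\mu_{i'+1}\cdots\mu_t=Kk^{-i'}b^{-\max\{j-i',0\}}\le Kk^{-(j+1)/2}=:\Delta,$$
and $\Delta\ge1$ because $j+1\le t$.

Let $|I|=r\ge1$. By independence, Lemma 5.3 and Markov's inequality,
$$\Pr\Big(\sum_{i\in I}X_i\ge\frac{3rK}{b^j}+12t\Delta(r+k^j)\ln N\Big)\le N^{-4(r+k^j)} .$$
For given $r$ and $j$ there are at most $N^{r+2k^j}$ choices of $I$ and the prefix. Summing over $r$ and $j$, we find that with probability greater than $3/4$,
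$$\frac1K\sum_{i\in I}|T_i\cap H(\pi)|\le\frac{3r}{b^j}+12\ell^2\,\frac{r+k^j}{k^{(j+1)/2}}\qquad\text{for all }\pi,\ I,\ j.\tag{11}$$

Assume that (a), (b) and (11) hold, which happens with positive probability. We choose $j$ according to $r$.

If $r\le k^{t-1}$, take $j$ with $k^{j-1}\le r\le k^j$. Since $b^j\ge k^{j/2}\ge\sqrt r$, the right side of (11) is at most $(3+24\ell^2)\sqrt r$.

If $k^{t-1}<r\le k^t$, take $j=t-1$. Since $r\le R\le2Kb^{t-1}$, the right side of (11) is at most $\big(3\sqrt{2Kb^{1-t}}+24\ell^2\big)\sqrt r$.

If $r>k^t=K^2$, then (b) and $|H(\pi)|\le K^2$ bound the sum in (c) by $O(\ell K^2)=O(\ell K\sqrt r)$. □

*Proof of the lower bound in Theorem 5.1.* Fix sets as in Lemma 5.2. For $u\in H$, let $\xi_u(\mathbf x)$ be the difference of the coordinates of $\mathbf x$ at two fixed members of $u^+$. Define
$$\|\mathbf x\|^2=\sum_{i=1}^R\Big(\sum_{u\in T_i}\xi_u(\mathbf x)\Big)^2 .$$
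The function $\frac12\|\cdot\|^2$ has $\rho=1$ and attains its maximum at a pure plan $\pi$. By (c), the $r$-th largest of the numbers $|T_i\cap H(\pi)|$ is $O\big(K(\ell^2+\sqrt{Kb^{1-t}})/\sqrt r\big)$. Summing their squares and using $\max\{1,Kb^{1-t}\}=K/m$, we get
$$\Theta=O(\ell^5K^3/m).$$

Each $V_u$ with $u\in H$ contains a vector with $\xi_u=1$, so $f(T_i)\ge|T_i|^2$. By (a) and Cauchy–Schwarz, every valid $\mathbf w$ satisfies $\sum_iw(T_i)\ge RK^2/4$. By (b), $w(H)=\Omega(RK^2/\ell)$. For a random plan $\pi$, the compatible set $H(\pi)$ has expected weight $b^{1-t}w(H)$. Hence
$$\Theta_{\rm add}\ge\tau/2=\Omega(K^3/\ell).$$
Dividing the two estimates completes the proof. □

**Remark 5.4.** If $b$ and $t$ are bounded, as when a fixed betting structure is played with larger and larger decks, then a weighted entropy is optimal for every norm up to logarithmic factors. At the other extreme, when $k^{t/2}$ and $b^{t-1}$ are comparable, the price is $|U|^{1/3}$ up to such factors. So the cube root occurs at every depth $t\ge2$.

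We have not tried to optimize the powers of $\ell$. The upper bounds in Theorem 3.1 are existence results: for an arbitrary norm we do not give an efficient way to find the weights or to evaluate $\Phi$.

## Appendix A. The subproblem for $d_\circ$

We prove the last claim of Proposition 4.4. Evaluating an exponential or solving a cubic equation counts as one operation. Up to a constant, any linear function on $Q$ can be written as
$$\langle\mathbf g,\mathbf x\rangle=\frac1q\Big(\sum_pg_p\,x(p)+\sum_L\sum_{p\in L}\gamma_{pL}\,\xi_{pL}(\mathbf x)\Big).$$

For weights $\omega_L>0$, consider the lifted function
$$d_\omega(\mathbf x)=\sum_L\omega_L\varphi_L(\mathbf x)+\frac{16}q\sum_px(p)\ln x(p).$$
Put
$$\chi_{pL}(\theta)=\max_{|z|\le1}\{\gamma_{pL}z-\theta(1+z^2)\}.$$
For $\theta>0$ the maximizer $z_{pL}(\theta)$ is $\gamma_{pL}/(2\theta)$ truncated to $[-1,1]$. Maximizing first over the second level, as in [6, Lemma 4.4], shows that $\mathbf x_\omega=\operatorname{sargmax}(d_\omega,\mathbf g)$ is given by
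$$x_\omega(p)\propto\exp\Big(\frac1{16}\Big(g_p+\sum_{L\ni p}\chi_{pL}(\omega_L)\Big)\Big),\qquad x_\omega(pL^\pm)=x_\omega(p)\,\frac{1\pm z_{pL}(\omega_L)}2 .$$
The first formula is normalized separately for each abscissa, and it makes sense for all $\omega\ge0$.

Define $\mathcal R(\omega)_L$ to be the positive root $\theta$ of
$$\theta=\frac1q\sum_{p\in L}x_\omega(p)\big(1+z_{pL}(\theta)^2\big).\tag{12}$$
The right side is continuous and nonincreasing in $\theta$, and it lies between $m_L(\mathbf x_\omega)$ and $2m_L(\mathbf x_\omega)$. So the root exists, is unique, and lies in that interval. Once the numbers $|\gamma_{pL}|$ have been sorted along each line, the root is found by scanning the breakpoints and solving one cubic equation. Each evaluation of $\mathcal R$ therefore costs $O(N)$ operations.

The algorithm is as follows.

(1) Set $\omega=\mathbf 0$.

(2) Repeat $\lceil\log_2(4/\eta)\rceil$ times: replace $\omega$ by $\mathcal R(\omega)$.

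(3) Return $\mathbf x_\omega$.

We first show that $\mathcal R$ is a contraction of the nonnegative orthant. Given $\omega$ and $\omega'$, let $\nu_p=\sum_{L\ni p}|\omega_L-\omega_L'|$. For each abscissa choose a point $p$ maximizing $\nu_p$ and put $c(p)=\nu_p$. Let $\mathbf c$ vanish at all other points. By (10),
$$[\mathbf c]^2=\frac1q\sum_pc(p)\nu_p=\sum_Lm_L(\mathbf c)\,|\omega_L-\omega'_L|\le\sqrt2\,[\mathbf c]\,\|\omega-\omega'\|_2 .$$
Each $\chi_{pL}$ is 2-Lipschitz, and the normalized exponential map is 1-Lipschitz from the maximum norm to the 1-norm. Hence
$$[\mathbf x_\omega-\mathbf x_{\omega'}]\le\tfrac18[\mathbf c]\le\tfrac{\sqrt2}8\|\omega-\omega'\|_2.\tag{13}$$
Since the right side of (12) is nonincreasing in $\theta$,
$$|\mathcal R(\omega)_L-\mathcal R(\omega')_L|\le2m_L(\mathbf x_\omega-\mathbf x_{\omega'}).$$
By (10) and (13), $\|\mathcal R(\omega)-\mathcal R(\omega')\|_2\le\frac12\|\omega-\omega'\|_2$.

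Let $\omega^*$ be the fixed point and put $\mathbf x^*=\mathbf x_{\omega^*}$. Then $\omega_L^*=\varphi_L(\mathbf x^*)$, so $\|\omega^*\|_2\le2\sqrt2$ by (10). We have $d_\circ\ge d_{\omega^*}-\frac12\|\omega^*\|_2^2$ on $Q$, with equality at $\mathbf x^*$. Therefore $\mathbf x^*=\operatorname{sargmax}(d_\circ,\mathbf g)$.

Finally, for $\omega>0$ we have $|z_{pL}(\omega_L)-z_{pL}(\omega_L^*)|\le|\omega_L-\omega^*_L|/\omega_L^*$, and also $m_L(\mathbf x^*)\le\omega_L^*$. So the term of $\|\mathbf x_\omega-\mathbf x^*\|_\circ^2$ belonging to $L$ is at most
$$\big(m_L(\mathbf x_\omega-\mathbf x^*)+|\omega_L-\omega_L^*|\big)^2.$$
By (10) and (13), $\|\mathbf x_\omega-\mathbf x^*\|_\circ\le\frac54\|\omega-\omega^*\|_2$. After $i\ge1$ repetitions this is at most $4\cdot2^{-i}$, so the returned plan is within distance $\eta$ of $\mathbf x^*$. □
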